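# The Accuracy Limit of Subquadratic Algorithms for Lax Bisimulation Metrics under the Hitting Set Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The lax bisimulation metric of Taylor et al. (2008) compares every action of one state with every action of another. We ask how much accuracy must be lost to avoid this quadratic cost. Consider a Markov decision process with $n$ states, $m$ actions and discount $\gamma\ge 1/2$. Normalize the metric to $[0,1]$ and put $\tau=\lceil\frac12\log^* m\rceil$. We show that additive error $\frac12\gamma^{\tau-4}$ is achievable in time nearly linear in $m$ and polynomial in $n$. Assuming the Hitting Set Conjecture for randomized algorithms, for every $\eta>0$ there is a constant $C$ such that error $(\frac12-\eta)\gamma^{\tau+C}$ is not achievable in time $m^{2-\Omega(1)}\mathrm{poly}(n)$. Under the same conjecture, such algorithms cannot approximate the metric within a factor $2^{n^{1-\eta}}$, or detect the existence of a very small, accurate state aggregation. Without any conjecture, we show that improving on the trivial error $1/2$ by a constant is as hard as achieving error $\varepsilon$, up to factors polynomial in $n$, $1/\varepsilon$ and $1/(1-\gamma)$.

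## 1 Introduction

Two states of a Markov decision process (MDP) may offer the same choices under different action names. MDP homomorphisms (Ravindran & Barto, 2003) capture this situation, and the lax bisimulation metric of Taylor et al. (2008) measures how nearly it holds. The metric bounds differences in optimal value at least as tightly as the metric of Ferns et al. (2004), and it can give much smaller aggregations. It has also been used to learn homomorphisms in continuous control (Rezaei-Shoshtari et al., 2022).

These gains have a cost. With $m$ actions, one update of one distance solves $m^2$ transportation problems, whereas a Bellman backup is linear in $m$. Taylor et al. single out this cost as a problem for future work. They suggest sampling action pairs, and using a cheaper substitute for the Kantorovich metric. There is some reason for optimism, since *exact* lax bisimilarity can be decided in time nearly linear in $m$ by partition refinement and sorting.

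Earlier work does not tell us whether such shortcuts can succeed. Le Lan et al. (2021) account for the cost of the iterative algorithms. The analogous distance on probabilistic automata (Deng et al., 2006) has been reduced to simple stochastic games (van Breugel & Worrell, 2014; Bacci et al., 2019), and the ordinary bisimulation metric to robust MDPs (Suilen & Pérez, 2026). Groote & Martens (2024) prove a conditional quadratic lower bound for the simulation preorder, in the size of the transition system. Closest to us in technique are the quadratic lower bounds for approximate closest pairs (Rubinstein, 2018) and for variants of the earth mover distance (Rohatgi, 2019). These concern approximation factors near 1, and the triangle inequality is a known obstacle to taking such reductions beyond a factor of 3. We know of no earlier superlinear lower bound in the number of actions for the lax metric.

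In this paper, we locate the limit of all subquadratic methods, assuming the Hitting Set Conjecture. Informally, they can see $\frac12\log^*m\pm O(1)$ steps into the future and no further. First, we give a near-linear algorithm that sees this far. We then prove our main technical result: the recursion in the metric can turn a small gap in a single action comparison into a gap covering almost the whole range of distances. This passes the factor of 3, and gives the lower bounds for approximation and for aggregation. Finally, we illustrate the difficulty with an unconditional lower bound for sampling action pairs.

## 2 Background

An MDP $\langle S,A,P,R\rangle$ has $n$ states, $m$ actions, transition probabilities $P(s,a,s')$ and rewards $R(s,a)\in[0,1]$. All data, including the discount $\gamma\in(0,1)$, are rationals of at most $\ell$ bits. When we give a state fewer than $m$ actions, we fill its list with repetitions. This changes no distance.

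Given a pseudometric $d$, the Kantorovich distance $K(d)(P,Q)$ is the minimum expectation of $d$ over couplings of $P$ and $Q$. If $d\le1$, it is also the maximum of $\sum_s(P(s)-Q(s))v(s)$ over 1-Lipschitz functions $v$ with values in $[0,1]$. The Hausdorff distance between finite sets is
$$H(d)(X,Y)=\max\Big(\max_{x\in X}\min_{y\in Y}d(x,y),\ \max_{y\in Y}\min_{x\in X}d(x,y)\Big).$$
Following Taylor et al. (2008), put
$$\delta(d)((s,a),(u,b))=(1-\gamma)|R(s,a)-R(u,b)|+\gamma K(d)(P(s,a,\cdot),P(u,b,\cdot)),$$
$$F(d)(s,u)=H(\delta(d))(\{s\}\times A,\{u\}\times A).$$
We have chosen their weights to be $c_r=1-\gamma$ and $c_p=\gamma$. Changing $c_r$ only rescales the metric.

The operator $F$ is monotone and is a $\gamma$-contraction in the maximum norm. Its fixed point $d_{fix}\le 1$ is the *lax bisimulation metric*. The iterates $d_j=F^j(0)$ satisfy
$$d_j\le d_{fix}\le d_j+\gamma^j.\tag{1}$$

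Logarithms are to base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Then $\log^*m$ is the least $j$ with $\mathrm{tow}(j)\ge m$. We write $\tau(m)=\lceil\frac12\log^*m\rceil$, or just $\tau$ when $m$ is the number of actions.

An algorithm is *subquadratic* if it runs in time $m^{2-\alpha}\mathrm{poly}(n,\ell)$ for some fixed $\alpha\in(0,1)$. It may be randomized, with success probability $2/3$.

An instance of *Hitting Set* consists of two lists $\mathcal X,\mathcal Y$, each containing $N$ subsets of a universe. The question is whether some $X\in\mathcal X$ intersects every $Y\in\mathcal Y$. We use the randomized form of the following conjecture.

**Conjecture 1.** (Abboud et al., 2016) *There is no $\alpha>0$ such that, for every $c$, Hitting Set on universes of size $c\log N$ can be solved with bounded error in time $O(N^{2-\alpha})$.*

## 3 A near-linear approximation

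The algorithm rounds actions before comparing them. It relies on a count familiar from modal logic: the number of behaviors of bounded depth is at most a tower of exponentials, whatever the size of the system. Here each step adds two exponentials, one for distributions and one for sets of actions.

**Theorem 2.** *For $\gamma\ge1/2$, all values of $d_{fix}$ can be approximated within additive error $\frac12\gamma^{\tau-4}$ in deterministic time $m\cdot\mathrm{poly}(n,\ell,\log m)$.*

*Proof:* If $\tau\le3$, output $1/2$. Otherwise let $h=\tau-3$. For $j=0,\dots,h$ we construct a partition $\Pi_j$ with $k_j$ blocks, and a pseudometric $e_j\le1-\gamma^j$ that depends only on blocks. Start with $\Pi_0=\{S\}$ and $e_0=0$.

Let $L_j=16^{j+1}$. The *signature* of $(s,a)$ is obtained as follows. Round its reward down to a multiple of $1/L_j$. Round its probability of entering each block of $\Pi_j$, except the last, down to a multiple of $1/(k_jL_j)$, and give the remaining mass to the last block. This moves mass at most $1/L_j$.

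Two states share a block of $\Pi_{j+1}$ if they have the same set of signatures. Let $e_{j+1}(s,u)$ be the Hausdorff distance, under $\delta(e_j)$, between the signature sets of $s$ and $u$. Then $e_{j+1}\le(1-\gamma)+\gamma(1-\gamma^j)=1-\gamma^{j+1}$.

We first bound the error. Under $\delta(e_j)$, rounding moves an action by at most $(1-\gamma^{j+1})/L_j\le(j+1)(1-\gamma)/L_j$. Hence $\|e_{j+1}-F(e_j)\|$ is at most twice this amount. By contraction and $\gamma\ge1/2$,
$$\|e_h-d_h\|\le(1-\gamma)\sum_{i=1}^h\gamma^{h-i}\frac{2i}{16^i}\le(1-\gamma)\gamma^h\sum_{i\ge1}\frac{2i}{8^i}\le\tfrac12(1-\gamma)\gamma^h.$$
Output $e_h+\frac12\gamma^h$. By (1), its error is at most $\frac12\gamma^h(2-\gamma)\le\frac12\gamma^{h-1}$.

We now bound the time. Put $z_j=3k_jL_j\ge48$. Step $j$ has at most $(L_j+1)2^{2k_jL_j}\le2^{z_j}$ possible signatures, so $k_{j+1}\le2^{2^{z_j}}$. It follows that
$$z_{j+1}+1\le(16z_j+1)2^{2^{z_j}}\le2^{2^{z_j+1}}.$$
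Since $z_0=48$, induction gives $z_j+1\le\mathrm{tow}(2j+4)$. Each step $j<h$ therefore has at most
$$\mathrm{tow}(2h+3)\le\mathrm{tow}(\log^*m-2)<\log m$$
signatures. A step needs one pass over the actions and at most $\log^2m$ transportation problems. These problems have optimal couplings in multiples of $1/(k_jL_j)$, so the common denominator of the distances keeps polynomial length. ⋄

## 4 Amplifying an action comparison

We now isolate the problem solved in one update of the metric.

**Definition 3.** A *matching instance* consists of a finite set $Z$, a pseudometric $\rho$ on $Z$ with values in $\{0,\frac1L,\dots,1\}$, and two nonempty lists $\mathcal P,\mathcal Q$ of at most $m$ distributions on $Z$. Its *value* is $p=H(K(\rho))(\mathcal P,\mathcal Q)$.

Without computing $p$, we will build an MDP in which one distance is proportional to a binomial tail with success probability $p$. Throughout this section $d=d_{fix}$. We fix a rational $\eta\in(0,1)$, allow constants to depend on it, and write
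$$\Delta_j=(1-\eta)\gamma^j.$$

**Definition 4.** A *layered MDP* has three states at level 0. States $\mathbf 0$ and $\mathbf 1$ are absorbing, with rewards 0 and 1 respectively. State $*$ can move to $\mathbf 0$ with reward 0, or to $\mathbf 1$ with reward 1. At each level $j\ge1$, all rewards are 0 and each action is a distribution on level $j-1$.

The states $\mathbf 0,\mathbf 1$ are *plain*, and $*$ is *marked*. A higher state is plain if all its actions are supported on plain states. It is marked if some action is supported on marked states.

The fixed point equation shows that the three states of level 0 are at mutual distance 1. For states on a common level $j\ge1$, with sets of transition distributions $A_s$ and $A_u$, it reads
$$d(s,u)=\gamma H(K(d))(A_s,A_u).\tag{2}$$
Induction on $j$ now gives, for $s,u$ on level $j$,
$$d(s,u)\le\gamma^j,\quad\text{with equality if $s$ is marked and $u$ is plain.}\tag{3}$$

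Since the lax metric ignores action names, we need behaviors that can serve as names. The next lemma creates them at the same rate, two exponentials per level, that appeared in Theorem 2. It uses the polynomial designs of Nisan & Wigderson (1994).

**Lemma 5.** *There is a constant $c_\eta$ such that, for every $J\ge2$, each level $j\ge\tau(J)+c_\eta$ can be given plain states $T_1,\dots,T_J$, called tags, at mutual distance at least $\Delta_j$. Building them up to level $j$ takes time $j\cdot\mathrm{poly}(J)$ and uses $O(J)$ actions per state.*

*Proof:* Let $r_0$ be the least power of two with $r_0\ge\max(4,2/\eta)$. Suppose level $j$ has $M\ge2$ plain states at mutual distance $\gamma^j$. For each nonempty subset of them, create a state that can move deterministically to any member of the subset. By (2), this gives $2^M-1>M$ plain states at mutual distance $\gamma^{j+1}$. Starting from $\mathbf 0,\mathbf 1$, we obtain $r_0^4$ such states at a level $c_\eta$ depending only on $\eta$.

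Next, suppose some level has $r^4$ plain states at mutual distance at least $\lambda$, where $r\ge4$ is a power of two. Identify them with $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field of order $r^2$. For each polynomial of degree less than $r$, take the uniform distribution on its graph. Two such graphs share fewer than $r$ of their $r^2$ points, so the distributions are at Kantorovich distance at least $(1-1/r)\lambda$. States with different nonempty sets of these actions are therefore at distance at least $\gamma(1-1/r)\lambda$.

There are $r^{2r}>4\cdot2^r$ polynomials. Thus, for any power of two $r'\le2^{2^r}$, the first $4\log r'+1$ polynomials suffice to create $(r')^4$ states on the next level. Take $r'$ to be the smaller of $2^{2^r}$ and $2^{\lceil\log J\rceil}$.

Start at $r=r_0$ and stop as soon as $r\ge J$. This takes at most $\tau(J)$ steps. The values of $r$ at least double, so the product of the factors $1-1/r$ is at least $1-2/r_0\ge1-\eta$. Finally, a tag is carried to the next level by a state whose only action moves to it. This multiplies distances by $\gamma$. ⋄

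Tags let us compare tuples of states coordinate by coordinate.

**Lemma 6.** *Suppose level $j$ has $J$ tags. For each tuple $\mathbf s=(s_1,\dots,s_r)$ of marked states on this level, with $r\le J$, we can build marked states $\mathrm{Max}(\mathbf s)$ and $\mathrm{Avg}(\mathbf s)$ on level $j+2$, using $O(r)$ new states. If $d(s_i,u_i)\le\Delta_j$ for all $i$, then*
$$d(\mathrm{Max}(\mathbf s),\mathrm{Max}(\mathbf u))=\gamma^2\max_i d(s_i,u_i),\qquad d(\mathrm{Avg}(\mathbf s),\mathrm{Avg}(\mathbf u))=\frac{\gamma^2}{r}\sum_i d(s_i,u_i).$$

*Proof:* Let $[s,i]$ be the marked state with two deterministic actions, leading to $s$ and to $T_i$. By (3), every tag is at the largest possible distance $\gamma^j$ from every marked state. Hence (2) gives
$$d([s,i],[u,i])=\gamma d(s,u).$$
If $i\ne i'$, then $T_i$ is at distance at least $\Delta_j$ from both $u$ and $T_{i'}$, so $d([s,i],[u,i'])\ge\gamma\Delta_j$. Consequently $[u_i,i]$ is a nearest point to $[s_i,i]$ among the states $[u_{i'},i']$, and the same holds with the two tuples exchanged.

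Give $\mathrm{Max}(\mathbf s)$ a deterministic action to each $[s_i,i]$. Give $\mathrm{Avg}(\mathbf s)$ a single action, uniform on these states. Matching equal indices is optimal in both cases, because it sends each point to a nearest one. The formulas follow from (2). ⋄

**Theorem 7.** *Take a matching instance of value $p$, and integers $J\ge\max(|Z|,L,2)$, $h\ge\tau(J)+c_\eta$, $k\ge1$ and $0\le t\le k$. In time $m\cdot\mathrm{poly}(J,h,k,\ell)$ we can build a layered MDP with marked states $x,y$ on level $j=h+1+7k$ such that, for every $\gamma\in(0,1)$,*
$$d_{fix}(x,y)=\Delta_j\,\Pr[\mathrm{Bin}(k,p)\ge t].$$
*The MDP has at most $\max(m,O(J))$ actions and $k^2\,\mathrm{poly}(J,h)$ states. If $t=k$, then $k\cdot\mathrm{poly}(J,h)$ states suffice.*

*Proof:* Put $J$ tags on each level from $h$ to $j$. For $0\le i,t\le k$ we build marked states $x_{i,t},y_{i,t}$ on level $h+1+7i$ with
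$$d(x_{i,t},y_{i,t})=\Delta_{h+1+7i}\Pr[\mathrm{Bin}(i,p)\ge t].\tag{4}$$

For the base case, let $o$ be a state on level $h$ that leads deterministically to $*$. The only action of $y_{0,0}$ moves to $o$. The state $x_{0,0}$ has this action and a second one, which moves to $T_1$ with probability $1-\eta$ and to $o$ otherwise. By (2) and (3), their distance is $\Delta_{h+1}$. For $t>0$, put $x_{0,t}=y_{0,t}=y_{0,0}$.

To build the pair with indices $(i+1,t)$, let $(x^-,y^-)$ be the pair with indices $(i,t)$. Let $(x^+,y^+)$ be the pair with indices $(i,\max(t-1,0))$. Their distances satisfy $\lambda^-\le\lambda^+\le\Delta_{h+1+7i}$. For $v,z\in Z$ and $\theta\in\{1,\dots,L\}$, put
$$\sigma(v,z,\theta)=\begin{cases}x^+&\text{if }\theta\le L\rho(v,z),\\ y^+&\text{otherwise.}\end{cases}$$
Using fresh states for each $v$, define
$$\Phi(v)=\mathrm{Max}_{z}\,\mathrm{Avg}_{\theta}\,\mathrm{Max}\big(x^-,\sigma(v,z,\theta)\big),\qquad \Psi(v)=\mathrm{Max}_{z}\,\mathrm{Avg}_{\theta}\,\mathrm{Max}\big(y^-,\sigma(v,z,\theta)\big).$$

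We compute $d(\Phi(v),\Psi(w))$ by applying Lemma 6 three times. Its hypothesis holds at the first application, and its conclusion supplies the hypothesis for the next.

Corresponding innermost states are at distance $\gamma^2\lambda^+$ if $\sigma(v,z,\theta)\ne\sigma(w,z,\theta)$, and at distance $\gamma^2\lambda^-$ otherwise. The two threshold tests disagree for a fraction $|\rho(v,z)-\rho(w,z)|$ of the values of $\theta$. As in Fréchet's embedding, the maximum of this fraction over $z$ is $\rho(v,w)$. Therefore
$$d(\Phi(v),\Psi(w))=\gamma^6\big(\lambda^-+(\lambda^+-\lambda^-)\rho(v,w)\big).\tag{5}$$

The actions of $x_{i+1,t}$ are the images under $\Phi$ of the distributions in $\mathcal P$. The actions of $y_{i+1,t}$ are the images under $\Psi$ of those in $\mathcal Q$. Both states are marked. The right side of (5) is a nondecreasing affine function of $\rho$, and such functions commute with expectations, minima and maxima. By (2),
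$$d(x_{i+1,t},y_{i+1,t})=\gamma^7\big(p\lambda^++(1-p)\lambda^-\big).$$
This is the recurrence for binomial tails, which proves (4).

Each pair adds $O(|Z|^2L)$ states. When $t=k$, only the pairs with indices $(i,i)$ are needed, because $\lambda^-=0$ and we may take $x^-=y^-=x^+$. ⋄

Our first consequence needs no conjecture. At long horizons, any nontrivial approximation can be turned into an accurate one without changing the exponent of $m$.

**Theorem 8.** *Fix $\alpha\in(0,1)$ and $\kappa\in(0,\frac12)$. Suppose $d_{fix}$ can be approximated within $\frac12-\kappa$, for all MDPs and discounts, in randomized time $m^{2-\alpha}\mathrm{poly}(n,\ell,\frac1{1-\gamma})$. Then it can be approximated within any $\varepsilon>0$ in randomized time $m^{2-\alpha}\mathrm{poly}(n,\ell,\frac1{1-\gamma},\frac1\varepsilon)$.*

*Proof:* We may take $\kappa$ rational. By repetition and taking medians, we may also assume that all calls below succeed.

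First we estimate the value $p$ of a matching instance. Given $\beta\in(0,1)$, apply Theorem 7 with $\eta=\kappa/4$, $k=\lceil1/(\kappa\beta^2)\rceil$, and the least permitted $J$ and $h$. Give the resulting MDP the discount $1-\kappa/(4j)$, so that $\Delta_j\ge1-\kappa/2$.

By Chebyshev's inequality, $d_{fix}(x,y)\ge1-\kappa$ when $t/k\le p-\beta$, and $d_{fix}(x,y)\le\kappa/2$ when $t/k\ge p+\beta$. The assumed algorithm returns at least $1/2$ in the first case and less than $1/2$ in the second. So the fraction of $t\in\{1,\dots,k\}$ for which it returns at least $1/2$ is within $\beta+1/k\le2\beta$ of $p$.

Now return to the input MDP and its discount $\gamma$. Let $e\le1$ be a pseudometric on $S$ whose values are multiples of $1/L$. Extend it by two points $\top,\bot$, each at distance 1 from all other points. Represent $(s,a)$ by the distribution with mass $\gamma P(s,a,\cdot)$ on $S$, mass $(1-\gamma)R(s,a)$ on $\top$, and the rest on $\bot$.

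The Kantorovich distance between two such distributions equals $\delta(e)$. For one inequality, couple the parts on $S$ and on $\{\top,\bot\}$ separately. For the other, combine optimal $[0,1]$-valued test functions on the two parts. Thus each $F(e)(s,u)$ is the value of a matching instance.

We can therefore compute a symmetric table $f$, in multiples of $1/L$, with $F(e)\le f\le F(e)+3/L$. Let $e'$ be its shortest-path pseudometric, truncated at 1. Since $F(e)$ is a pseudometric bounded by 1, we have $F(e)\le e'\le f$. Starting from $e=0$, the error after $i$ such updates is at most $\gamma^i+3/(L(1-\gamma))$. Values of $i$ and $L$ polynomial in $1/\varepsilon$ and $1/(1-\gamma)$ make this at most $\varepsilon$. ⋄

## 5 Lower bounds for approximation and aggregation

To match Theorem 2 we can afford only a constant number of amplification rounds, so we need a constant gap to start from. The next lemma supplies one by known methods: the disjointness protocol of Aaronson & Wigderson (2009), used as in Abboud et al. (2017) and Rubinstein (2018). We include the proof for completeness.

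**Lemma 9.** *Fix $c$. For large $N$, a Hitting Set instance on a universe of size $c\log N$ can be converted, in time $N^{1+o(1)}$, into a matching instance with*
$$L=3,\qquad N\le m\le N^{1+o(1)},\qquad \log^3N\le|Z|\le2^{O((\log\log N)^3)}.$$
*Its value is at least $1-1/\log^2N$ if a hitting set exists, and at most $1/3$ otherwise.*

*Proof:* Let $\Lambda=\lceil\log N\rceil$, $D=\lceil\log\Lambda\rceil^2$ and $E=\lceil c\Lambda/D\rceil$. Choose a prime $q\in[2\Lambda^3,4\Lambda^3]$. For large $N$ we have $D,E\le\Lambda$. View the universe as a subset of $\{1,\dots,D\}\times\{1,\dots,E\}$.

For a set $X$, let $f_X:\mathbb F_q\to\mathbb F_q^D$ be the polynomial map of degree less than $E$ whose value at $e\in\{1,\dots,E\}$ is the indicator vector of column $e$ of $X$. Let $G$ be the set of polynomials of degree at most $2E-2$ that vanish on $\{1,\dots,E\}$. Then $|G|\le q^E=N^{o(1)}$. The polynomial $g_{XY}=\langle f_X,f_Y\rangle$ counts, at $e$, the elements of $X\cap Y$ in column $e$. Since $D<q$, we have $g_{XY}\in G$ exactly when $X\cap Y=\emptyset$.

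Let $Z$ be the vertex set of a bipartite graph with sides $\mathbb F_q\times\mathbb F_q^D$ and $\mathbb F_q\times\mathbb F_q^D\times\mathbb F_q$. Join $(z,v)$ to $(z',w,\xi)$ when $z=z'$ and $\langle v,w\rangle=\xi$. Let $\rho$ be one third of the graph distance, truncated at 1. Vertices on opposite sides are at distance $1/3$ if adjacent, and at distance 1 otherwise.

For uniform $z\in\mathbb F_q$, let $P_X$ be the law of $(z,f_X(z))$ and let $Q_{Y,g}$ be the law of $(z,f_Y(z),g(z))$. The list $\mathcal Q$ contains all $Q_{Y,g}$ with $Y\in\mathcal Y$ and $g\in G$. The list $\mathcal P$ contains these and all $P_X$ with $X\in\mathcal X$. Thus $m=N+N|G|$ and
$$p=\max_X\min_{Y,g}K(\rho)(P_X,Q_{Y,g}).$$

If $X\cap Y=\emptyset$, take $g=g_{XY}$ and couple equal values of $z$. This coupling is supported on edges, so it costs $1/3$.

If $X\cap Y\ne\emptyset$, each $g\in G$ agrees with $g_{XY}$ at fewer than $2E$ points. Every coupling of $P_X$ and $Q_{Y,g}$ then puts mass at most $2E/q\le\Lambda^{-2}$ on edges, and so costs at least $1-\Lambda^{-2}$. ⋄

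**Theorem 10.** *Assume Conjecture 1. For every $\eta\in(0,\frac12)$ there are constants $C,C'$ with the following property. Prescribe any rational discount $\gamma=\gamma(m)\in(0,1)$ computable in time $\mathrm{poly}(\log m)$, for example a constant. Then no subquadratic algorithm can perform any of these tasks, even for rewards in $\{0,1\}$ and $n=m^{o(1)}$.*

*(a) Approximate $d_{fix}(x,y)$, for given states $x,y$, within additive error $(\frac12-\eta)\gamma^{\tau+C}$.*

*(b) Approximate $d_{fix}(x,y)$ within a factor $2^{n^{1-\eta}}$.*

*(c) For $\varepsilon=(1-\eta)\gamma^{\tau+C'}$, distinguish MDPs that have a partition into at most $n^\eta$ blocks of diameter at most $\eta\varepsilon$ from MDPs in which every partition into blocks of diameter at most $\varepsilon$ has at least $n/2$ blocks.*

*Proof:* Run the constructions of Section 4 with a rational parameter $\eta_0\in(0,\eta/2]$. Given a Hitting Set instance, apply Lemma 9 and then Theorem 7, with $J=|Z|$, $h=\tau(m)+c_{\eta_0}$ and $t=k$. For large $N$, the resulting MDP has $m$ actions and at most $kB$ states, where $B=2^{O((\log\log N)^3)}$. With $j=h+1+7k$, it satisfies
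$$\begin{aligned}d_{fix}(x,y)&\ge(1-1/\log^2N)^k\,\Delta_j&&\text{if a hitting set exists,}\\ d_{fix}(x,y)&\le3^{-k}\Delta_j&&\text{otherwise.}\end{aligned}\tag{6}$$
In each part below, $n$ and $\ell$ are $N^{o(1)}$. A subquadratic algorithm separating the two cases would thus solve Hitting Set in time $N^{2-\alpha+o(1)}$ for every $c$, contrary to the conjecture.

(a) Choose a constant $k$ with $3^{-k}\le\eta$, and put $C=c_{\eta_0}+1+7k$. The gap in (6) is at least $(1-\eta/2)(1-\eta-o(1))\gamma^{\tau+C}$. For large $N$ this exceeds twice the allowed error.

(b) Take $k=\lceil(4B)^{1/\eta}\rceil=N^{o(1)}$. Then $n^{1-\eta}\le k^{1-\eta}B\le k/4$. The ratio of the two bounds in (6) is at least $2^k$, which exceeds the square of the allowed factor.

(c) Choose a constant $k$ with $3^{-k}\le\eta(1-\eta)$, and put $C'=c_{\eta_0}+3+7k$. Let $n_0$ be the number of states built so far and let $r=\lceil(2/\eta)\log n_0\rceil$. For large $N$ we have $r\le J$.

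Add the $2^r$ states $\mathrm{Max}(\mathbf s)$ with $\mathbf s\in\{x,y\}^r$, sharing the $2r$ intermediate states $[x,i]$ and $[y,i]$. By Lemma 6, these $2^r$ states are at mutual distance $\gamma^2d_{fix}(x,y)$. Now $n=n_0+2r+2^r=N^{o(1)}$.

If there is no hitting set, this mutual distance is at most $\eta\varepsilon$. Merging the $2^r$ states leaves $n_0+2r+1\le n_0^2\le n^\eta$ blocks. If there is a hitting set, the mutual distance exceeds $\varepsilon$ for large $N$, so at least $2^r\ge n/2$ blocks are needed. ⋄

Part (c) applies to any subquadratic procedure that guarantees blocks of diameter at most $\varepsilon$, whether or not it computes distances. Such a procedure cannot also guarantee to halve the state space, even when a far smaller and more accurate aggregation exists.

**Corollary 11.** *Assume Conjecture 1, and let $\gamma(m)\ge1/2$ be as in Theorem 10. The best additive error of subquadratic algorithms is $\Theta(\gamma^\tau)$, with absolute constants. If $\gamma(m)\to1$, the leading constant is exactly $1/2$: for every $\eta\in(0,\frac12)$, error $(\frac12+\eta)\gamma^\tau$ is achievable for large $m$, and error $(\frac12-\eta)\gamma^\tau$ is not.*

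*Proof:* For the first claim, combine Theorem 2 with Theorem 10(a) at $\eta=1/4$, and use $\gamma^{-4}\le16$ and $\gamma^C\ge2^{-C}$. For the second, apply Theorem 10(a) with $\eta/2$ and note that $\gamma^{-4}$ and $\gamma^C$ tend to 1. ⋄

In particular, once the horizon $1/(1-\gamma)$ grows faster than $\log^*m$, the conjecture implies that no subquadratic algorithm improves by a constant on always answering $1/2$.

## 6 Illustration

A simpler example shows directly why sampling action pairs can fail. Consider a procedure that learns about two states $s,u$ only by choosing pairs of their actions, adaptively, and observing the exact value of $\delta(d_{fix})$ on each pair. The example reduces to comparing sets by equality tests, a classical source of quadratic bounds (Reingold, 1972).

**Theorem 12.** *For every rational $\eta\in(0,1)$ and all large $m$, such a procedure needs more than $m^2/100$ observations to distinguish $d_{fix}(s,u)=0$ from $d_{fix}(s,u)=(1-\eta)\gamma^{\tau+c_\eta+4}$ with probability $2/3$. This holds for MDPs with $O(m)$ states.*

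*Proof:* Take $J=\lceil\log(m+1)\rceil$ and $h=\tau+c_\eta$, and let $x,y$ be the pair $x_{0,0},y_{0,0}$ from the proof of Theorem 7. Choose $z_0,\dots,z_m$ among the states $\mathrm{Max}(\mathbf s)$ with $\mathbf s\in\{x,y\}^J$. They are at mutual distance $\Delta_{h+3}$.

Action $b\in\{1,\dots,m\}$ of $u$ leads to $z_b$. Action $a$ of $s$ leads to $z_{\pi(a)}$, for a uniformly random permutation $\pi$. In this first MDP, $d_{fix}(s,u)=0$. In a second MDP, one uniformly chosen action $a^*$ of $s$ is redirected to $z_0$, which makes the distance $\Delta_{h+4}$.

Fix the random bits of the procedure, and assume that it makes at most $Q=\lfloor m^2/100\rfloor$ observations, none repeated. Each observation reveals only whether two actions have the same successor. Call it a *hit* if it finds a pair $(a,\pi(a))$.

In the first MDP, the times of the first $r$ hits determine all answers up to that point, and hence determine $r$ values of $\pi$. For $r=\lceil m/10\rceil$, the probability of at least $r$ hits is therefore at most
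$$\binom Qr(m-r)^{-r}\le\Big(\frac{eQ}{r(m-r)}\Big)^r\le(e/9)^r.$$
The runs on the two MDPs agree unless the first run finds $(a^*,\pi(a^*))$. This has probability at most $1/10+o(1)$, whereas success probability $2/3$ on both MDPs requires the runs to differ with probability at least $1/3$. ⋄

## 7 Discussion and future work

Under the Hitting Set Conjecture, the cost of the lax bisimulation metric changes abruptly near additive error $\gamma^{\frac12\log^*m}$, for $\gamma\ge1/2$. Somewhat larger errors take nearly linear time in the number of actions. Somewhat smaller errors take essentially quadratic time, however the actions are sampled and whatever replaces the Kantorovich metric.

These are asymptotic, worst-case statements. Since $\tau\le3$ for every realistic $m$, Theorem 2 serves to show that the lower bound is tight, and is not a practical method. Our hard MDPs are also highly structured, so sampling may still work well when actions vary smoothly with a few parameters.

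Two questions remain. The first is the exact constant in front of $\gamma^\tau$ for a fixed discount. The second is whether the short-horizon bound follows from a weaker assumption; Theorem 8 already reduces the long-horizon case to the hardness of accurate computation. We do not expect the Strong Exponential Time Hypothesis to serve. A proposed fixed point can be checked with $O(n^2m)$ transportation problems, given the best matches and a worst-matched action for each pair of states. Certificates of this kind are a known barrier to reductions from satisfiability (Carmosino et al., 2016).
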